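# The Price of State Aggregation in Quickest Detection of Intermittent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an intermittent anomaly has many hidden states, such as the pixel locations of an aircraft, a practical detector merges them and thresholds their total posterior probability. We determine the worst-case cost of this simplification. Let $b$ be the per-frame probability that the anomaly disappears, let $c$ be the delay penalty, and fix $\kappa=b/c>0$. At high frame rates, the best threshold can cost $(1+o(1))/(2\sqrt b)$ times the optimum, and no more. Almost all of this loss is avoidable. We give a scalar recursion, driven by the same posterior probability, that is within the factor $1/(1-(1+\kappa)^{-1/\kappa})$ of optimal for every hidden Markov model and every frame rate. No rule based on the history of that probability can guarantee a smaller factor. Both worst cases arise in vision based aircraft detection models.

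**Index Terms.** Bayesian quickest change detection, intermittent signals, hidden Markov models, state aggregation.

## I. Introduction

An anomaly that comes and goes often has internal structure. An aircraft emerging in an image sequence, for example, occupies one of $N$ pixels and moves between them. James, Ford and Molloy [1] posed the quickest intermittent signal detection (ISD) problem for a two-state signal and showed that thresholding the posterior probability of the anomaly is optimal. To detect aircraft, they aggregated the $N$ pixel states into one and thresholded its posterior probability $\zeta_k$. Aggregation preserves the cost criterion, but $\zeta_k$ is no longer a sufficient statistic. In this paper we ask how much this step can cost, and whether the loss is due to the statistic or to the threshold.

For permanent changes, Shiryaev's posterior threshold is optimal with independent measurements and a geometric prior [2]. For dependent measurements it is asymptotically optimal, as false alarms become rare, under conditions on the growth of the likelihood ratio [3], [4]. Exactly optimal rules generally use more than the posterior probability of a change [5], [6]; the contrary claim in [7] is discussed in Remark 3. Intermittent changes have also been studied under detection probability criteria [8]. None of these works bounds the loss from aggregating an intermittent signal.

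The closest techniques come from the ski rental problem [9]. Ma and Tzamos [10] obtained the tight ratios $2$ and $e/(e-1)$ when the price of stopping is a supermartingale, by accumulating reciprocal prices. Section III builds on their idea, and for a permanent change Theorem 1 with $\lambda=1$ is essentially their result after a change of time. For an intermittent signal, however, the price $1-\zeta_k$ can drift upwards. Alistarh et al. [11] solved a ski rental problem whose price grows deterministically and linearly, and our constants in Theorem 1 have counterparts there. We need such guarantees for random prices, with matching examples in which the prices are posterior probabilities. We know of no earlier counterpart to our square-root law for thresholds.

We make three contributions:

i) We introduce a compounded odds rule whose cost is within an explicit factor of optimal, whatever the number of states, their dynamics and the measurement densities.

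ii) We show that the best ISD threshold loses, asymptotically, at most half the square root of the mean duration of the anomaly.

iii) We construct aircraft detection models which show that both factors are exact, the first among all rules that use only the aggregated posterior.

Section II defines the problem. Section III presents the new rule, and Section IV bounds the loss of the ISD rule. Section V establishes sharpness in the aircraft detection setting. The longer proofs are in the appendix.

## II. Problem Formulation

Let $Z_k\in\{0,1,\dots,N\}$ be a time-homogeneous Markov chain with $Z_0=0$. State $0$ is normal, the other states are anomalous, and $X_k\triangleq\mathbb 1\{Z_k\ne0\}$ is the intermittent signal. Given the chain, the measurements $y_k$, $k\ge1$, are independent with densities $f^{Z_k}$ relative to some $\sigma$-finite measure. Let $\mathcal Y_k$ be generated by the measurements up to time $k$, and $\mathcal F_k$ by the states and measurements up to time $k$.

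For $0<\rho<1$ and $0\le b<1$, let $\mathcal M(\rho,b)$ be the class of all such models, with any $N$ and any densities, that satisfy
$$
\mathbb P(Z_{k+1}\ne0\mid Z_k=0)=\rho,\qquad \mathbb P(Z_{k+1}=0\mid Z_k=i)=b\quad(i\ge1).
$$
In this class $X_k$ is exactly the two-state chain of [1], with self-transition probability $a=1-b$. We call a maximal run of anomalous frames an *appearance*. Its mean length is $1/b$.

The aggregated posterior and its odds are
$$
\zeta_k\triangleq\mathbb P(X_k=1\mid\mathcal Y_k),\qquad r_k\triangleq\frac{\zeta_k}{1-\zeta_k}\in[0,\infty].
$$
A *rule* is a stopping time of $(\mathcal Y_k)$. By the tower rule, its delay and probability of false alarm are
$$
D(\tau)\triangleq\mathbb E\sum_{k<\tau}X_k=\mathbb E\sum_{k<\tau}\zeta_k,\qquad
\mathrm{PFA}(\tau)\triangleq\mathbb P(\tau<\infty,X_\tau=0)=\mathbb E[1-\zeta_\tau;\tau<\infty].
$$
The ISD cost criterion of [1] is
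$$
J(\tau)\triangleq cD(\tau)+\mathrm{PFA}(\tau),\qquad c>0.
$$
Since $\sum_kX_k=\infty$ almost surely, every rule of finite cost is almost surely finite.

We compare three costs $J^*\le J^{\rm agg}\le J^{\rm thr}$:

- $J^*$ is the infimum of $J$ over all rules.
- $J^{\rm agg}$ is the infimum over *aggregated rules*, the stopping times of the filtration generated by $(\zeta_k)$.
- $J^{\rm thr}$ is the infimum over the ISD rules $\eta_\alpha\triangleq\inf\{k\ge0:\zeta_k\ge1-\alpha\}$, $0\le\alpha\le1$.

In each case the rule may be tuned to the model. For $\lambda>0$ we also define
$$
J^*_\lambda\triangleq\inf_\sigma\{cD(\sigma)+\lambda\,\mathrm{PFA}(\sigma)\},
$$
where the infimum is over all rules, so that $J_1^*=J^*$.

The *price of aggregation* $\Pi^{\rm agg}_\lambda$ is the least constant $C$ such that $J^{\rm agg}\le CJ^*_\lambda$ throughout $\mathcal M(\rho,b)$. The main case is $\lambda=1$. The *price of thresholding* $\Pi^{\rm thr}$ is the least $C$ such that $J^{\rm thr}\le CJ^*$ throughout $\mathcal M(\rho,b)$.

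Finally, let $\kappa\triangleq b/c$. This is the cost of a false alarm divided by the mean cost of missing an entire appearance. By the *high frame rate limit* we mean $c\to0$ with $\kappa$ fixed and $\rho=O(c)$, which is the scaling obtained by shortening the time between frames.

## III. A Near-Optimal Rule Based on the Aggregated Posterior

In this section we define a new test statistic, relate its performance to that of an arbitrary rule, and deduce a guarantee for its cost. The only property of the model that we use is
$$
\mathbb E[1-\zeta_{k+1}\mid\mathcal Y_k]\le1-\zeta_k+b\zeta_k. \tag{1}
$$

### A. The Compounded Odds Rule

With $T_{-1}=0$ and a threshold $h>0$, define
$$
T_k\triangleq T_{k-1}+(1+bT_{k-1})\,r_k,\qquad \tau_h\triangleq\inf\{k\ge0:T_k\ge h\}. \tag{2}
$$
Once $T_k$ is infinite it remains so. The rule $\tau_h$ is aggregated, and it adds one scalar update per frame to the filter that computes $\zeta_k$.

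**Lemma 1.** There is a nonincreasing function $\mu:(0,\infty)\to[0,1]$ such that, with $I(h)\triangleq\int_0^h\mu(u)\,du$,
$$
D(\tau_h)\le I(h),\qquad \mathrm{PFA}(\tau_h)\le(1+bh)\mu(h), \tag{3}
$$
and, for every rule $\sigma$,
$$
I(h)\le D(\sigma)+h\,\mathrm{PFA}(\sigma). \tag{4}
$$

*Proof.* Let $M_k\triangleq(1-\zeta_k)/(1+bT_{k-1})$ if $T_{k-1}<\infty$, and $M_k\triangleq0$ otherwise. Put $M_\infty=0$.

On $\{T_k<\infty\}$ we have $1+bT_k=(1+bT_{k-1})(1+br_k)$, so (1) gives
$$
\mathbb E[M_{k+1}\mid\mathcal Y_k]\le\frac{(1-\zeta_k)(1+br_k)}{1+bT_k}=M_k.
$$
On $\{T_k=\infty\}$ we have $M_{k+1}=0$. Thus $M$ is a supermartingale with values in $[0,1]$. By optional sampling, $\mu(u)\triangleq\mathbb E[M_{\tau_u}]$ is nonincreasing.

Now $\tau_u=k$ exactly when $T_{k-1}<u\le T_k$. Hence
$$
\int_0^\infty M_k\mathbb 1\{\tau_u=k\}\,du=\zeta_k\mathbb 1\{T_k<\infty\}. \tag{5}
$$
For $k<\tau_h$ the interval $(T_{k-1},T_k]$ lies in $(0,h)$. Summing (5) over these $k$ and taking expectations proves the delay bound in (3). The false alarm bound follows because, on $\{\tau_h<\infty\}$,
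$$
1-\zeta_{\tau_h}=(1+bT_{\tau_h-1})M_{\tau_h}\le(1+bh)M_{\tau_h}.
$$

To prove (4), we split according to whether $\tau_u<\sigma$. By (5),
$$
\int_0^h\mathbb E[M_{\tau_u};\tau_u<\sigma]\,du\le\mathbb E\sum_{k<\sigma}\zeta_k=D(\sigma).
$$
By optional sampling, $\mathbb E[M_{\tau_u};\tau_u\ge\sigma]\le\mathbb E[M_\sigma]\le\mathrm{PFA}(\sigma)$ for each $u$. Integrating this over $(0,h)$ and adding gives (4). ∎

The comparison rule $\sigma$ may use the entire posterior distribution of $Z_k$. Lemma 1 therefore turns the scalar statistic $T_k$ into a lower bound for the full stopping problem.

### B. Cost Guarantee

Define
$$
R_\lambda(\kappa)\triangleq\frac1{1-(1+\kappa\lambda)^{-1/\kappa}},\qquad R_\lambda(0)\triangleq\frac1{1-e^{-\lambda}}.
$$

**Theorem 1.** For every model satisfying (1) and all $c,\lambda>0$,
$$
\inf_{h>0}J(\tau_h)\le R_\lambda(\kappa)\,J^*_\lambda. \tag{6}
$$
The same bound holds for the mean cost of a random threshold whose distribution depends only on $b$, $c$ and $\lambda$. Moreover, the fixed threshold $h=1/c$ satisfies $J(\tau_{1/c})\le(2+\kappa)J^*$.

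*Proof.* Let $\phi(h)\triangleq(1+bh)^{c/b}$, or $\phi(h)\triangleq e^{ch}$ if $b=0$. Then $(1+bh)\phi'(h)=c\phi(h)$. By (3), for almost every $h$,
$$
\phi'(h)J(\tau_h)\le c\phi'(h)I(h)+c\phi(h)\mu(h)=c\,(\phi I)'(h).
$$
Put $H=\lambda/c$ and draw the threshold from the density $\phi'(h)/(\phi(H)-1)$ on $(0,H)$. The mean cost is at most
$$
\frac{\phi(H)}{\phi(H)-1}\,cI(H)=R_\lambda(\kappa)\,cI(H).
$$
By (4), $cI(H)\le J^*_\lambda$, which proves (6).

For the last claim, monotonicity gives $\mu(1/c)\le cI(1/c)$. Hence (3) and (4) give $J(\tau_{1/c})\le(2+\kappa)\,cI(1/c)\le(2+\kappa)J^*$. ∎

The factor $R_1(\kappa)$ is increasing, with $R_1(0)=e/(e-1)$ and $R_1(1)=2$. So whenever missing a whole appearance costs at least as much as a false alarm, the aggregated posterior suffices to come within a factor of two of the optimum.

*Remark 1.* Inequality (1) holds for any binary signal and any measurements with $\mathbb P(X_k=1,X_{k+1}=0\mid\mathcal Y_k)\le b\zeta_k$. With $b=0$ it covers permanent changes with arbitrary priors and arbitrary dependence. If the exit probability varies between states, as it does at the image boundary in [1], we may take $b$ to be its maximum. The guarantee is then weak if this maximum is much larger than $c$.

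*Remark 2.* Consider a sequence of problems with bounded $\kappa$ in which some rules satisfy $J(\sigma)\sim J^*$ and $\mathrm{PFA}(\sigma)=o(J^*)$. Then $J^*_\lambda\le(1+o(1))J^*$ for each fixed $\lambda$. Since $R_\lambda(\kappa)\to1$ as $\lambda\to\infty$, uniformly for bounded $\kappa$, (6) gives $\inf_hJ(\tau_h)\sim J^*$. The rule is thus first-order optimal whenever delay dominates the optimal cost, with no condition on the likelihood ratios.

## IV. Performance Bound for the ISD Rule

In this section we bound the loss of the best ISD threshold. The main difficulty is that the filter is not reset after a missed appearance, so one miss could conceivably cause many more. We first rule this out and then compare costs.

### A. Recovery After a Missed Appearance

**Lemma 2.** Consider a model in $\mathcal M(\rho,b)$ with $\rho\le1/2$, and let $0<4b\le\alpha<1$. Suppose that some rule $\sigma$ satisfies
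$$
\psi\triangleq\frac\alpha4+\frac{(3+8\kappa)J(\sigma)}\alpha<1.
$$
Then, for every finite stopping time $t$ of $(\mathcal F_k)$,
$$
\mathbb E\Big[\sum_{t\le k<\eta_\alpha}X_k\;\Big|\;\mathcal F_t\Big]\le\bar D_\alpha\triangleq\frac{1+\alpha/4}{b(1-\psi)}.
$$

*Proof.* The proof is given in the appendix. ∎

Thus, if any rule performs well, then from any state of the filter the remaining delay of the ISD rule is at most about one appearance.

### B. A Square-Root Bound

**Theorem 2.** In the high frame rate limit with $\kappa>0$, uniformly over $\mathcal M(\rho,b)$,
$$
J^{\rm thr}\le\frac{1+o(1)}{2\sqrt b}\,J^*.
$$

*Proof.* If $J^*\ge2\sqrt b$, the claim follows from $J(\eta_1)=1$. Otherwise it suffices to compare $J^{\rm thr}$ with an arbitrary rule $\sigma$ satisfying $J(\sigma)<2\sqrt b$. All error terms below are uniform in the model and in $\sigma$.

Write $q_k=1-\zeta_k$. If $\eta_\alpha>\sigma$, then $q_\sigma>\alpha$. Consequently $q_{\eta_\alpha}\le q_\sigma$ on $\{\sigma\le\eta_\alpha<\infty\}$. Applying Lemma 2 at $t=\sigma$ gives
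$$
J(\eta_\alpha)\le J(\sigma)+\mathbb E[q_{\eta_\alpha};\eta_\alpha<\sigma]+c\bar D_\alpha\,\mathbb P(q_\sigma>\alpha). \tag{7}
$$
In both cases below, $\alpha$, $b/\alpha$ and $J(\sigma)/\alpha$ tend to zero. The lemma therefore applies, with $\bar D_\alpha=(1+o(1))/b$.

First suppose that $J(\sigma)>b^{3/4}$, and take $\alpha=\sqrt{J(\sigma)}$. The second term in (7) is at most $\alpha$, and Markov's inequality gives $\mathbb P(q_\sigma>\alpha)\le\alpha$. Hence
$$
J(\eta_\alpha)=O\big(\sqrt{J(\sigma)}\big)=O(b^{-3/8})\,J(\sigma),
$$
which is stronger than required.

Now suppose that $J(\sigma)\le b^{3/4}$. Let $\beta=c/\sqrt b$ and $\delta=b^{1/8}$, and draw $\alpha$ uniformly from $[\delta\beta,(2+\delta)\beta]$. Uniformly in $q\in[0,1]$,
$$
q\Pr(\alpha\ge q)\le\frac{q\,((2+\delta)\beta-q)^+}{2\beta}\le(1+o(1))\frac\beta2(1-q),
\qquad \Pr(\alpha<q)\le\frac q{2\beta}.
$$
The second term in (7) is at most $\mathbb E\sum_{k<\sigma}q_k\mathbb 1\{q_k\le\alpha\}$. Averaging (7) over $\alpha$ therefore gives
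$$
J^{\rm thr}\le J(\sigma)+(1+o(1))\Big[\frac\beta2D(\sigma)+\frac c{2b\beta}\mathrm{PFA}(\sigma)\Big]
=\frac{1+o(1)}{2\sqrt b}\,J(\sigma).\qquad∎
$$

## V. Application: Exact Prices in Vision Based Aircraft Detection

In this section we show that the factors $R_\lambda(\kappa)$ and $1/(2\sqrt b)$ cannot be improved. We use the image model of [1], in which each anomalous state is a pixel. The pixels are conditionally independent, with one distribution for the occupied pixel and another for all the rest.

### A. Aircraft Dynamics and Observations

A *track model* has $W$ disjoint tracks with lengths $L_1,\dots,L_W\in\{1,2,\dots,\infty\}$, a block size $K$, and a parameter $0<p\le1/4$. We assume $\rho\le1/2$.

A track of finite length $L_w$ is a sequence of stages: one entry pixel, then $L_w-1$ blocks of $K$ pixels, then one final pixel. An infinite track has just two stages, an entry pixel and one block of $K$ pixels.

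From state $0$ the aircraft appears at each entry pixel with probability $\rho/W$. In each later frame it disappears with probability $b$. Otherwise it moves to a uniformly chosen pixel of the next stage, or of its current stage if that is the last. The model belongs to $\mathcal M(\rho,b)$.

The images are binary. The occupied pixel is always lit, and clutter lights every other pixel independently with probability
$$
\varepsilon\triangleq\frac{\rho p}{W(1-\rho)(1-p)}.
$$
Note that $W\varepsilon\le\rho$.

This choice makes a single lit entry pixel a false lead with probability $p$, whichever track it belongs to. When $K$ is large, almost nothing more is learned until the aircraft is due at the final pixel. The full posterior shows how long that wait will be, while $\zeta_k$ does not.

### B. Costs in Track Models

Let $G_i$ be the fraction of tracks with $L_w>i$. Define
$$
\gamma_i\triangleq(1-p)(1-b)^i(1-\varepsilon)^{W(i+1)},
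$$
$$
x_0\triangleq\frac p{1-p},\qquad x_{i+1}\triangleq\frac{(1-\rho)x_i+b}{1-b},\qquad z_i\triangleq\frac1{1+x_i}.
$$

**Lemma 3.** Track models have the following properties.

(a) For every $K$ and every integer $m\ge1$, some rule $\sigma$ satisfies
$$
D(\sigma)\le\frac1{\gamma_m}\sum_{i<m}(G_i-G_m),\qquad \mathrm{PFA}(\sigma)\le\frac{pG_m+3mW\varepsilon}{\gamma_m}.
$$

(b) If $\bar L\triangleq\max_wL_w$ is finite, then
$$
\liminf_{K\to\infty}J^{\rm agg}\ge\gamma_{\bar L}\min_{0\le j\le\bar L}C_j,\qquad C_j\triangleq G_j(1-z_j)+c\sum_{i<j}G_iz_i.
$$

(c) If some track is infinite and $\rho x_0<b$, then
$$
\liminf_{K\to\infty}J^{\rm thr}\ge\min\Big\{p\gamma_0,\ \frac cW\sum_{i\ge0}\gamma_i\Big\}.
$$

*Proof.* The proof is given in the appendix. ∎

### C. The Exact Prices

**Theorem 3.** In the high frame rate limit,
$$
\Pi^{\rm agg}_\lambda\to R_\lambda(\kappa)\quad(\kappa\ge0,\ \lambda>0),
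\qquad\qquad
\Pi^{\rm thr}\sim\frac1{2\sqrt b}\quad(\kappa>0).
$$
Both statements remain true if only track models are allowed.

*Proof.* Theorems 1 and 2 give the upper bounds.

*Aggregation.* Fix an integer $n\ge2$. Put $m=\lceil\lambda n\rceil$ and $\bar L=m+\lceil n+\kappa m\rceil$. For $j\le m$ define
$$
U_j\triangleq n\prod_{i<j}\Big(1-\frac1{n+\kappa i}\Big),\qquad G^\circ_j\triangleq\frac{U_j}{n+\kappa j}.
$$
Set $G_j^\circ=G_m^\circ$ for $m<j<\bar L$, and $G^\circ_{\bar L}=0$. This sequence is nonincreasing and starts at $1$.

Since $U_j-U_{j+1}=G_j^\circ$ for $j<m$, we have $\sum_{i<j}G_i^\circ=n-U_j$ for $j\le m$. It follows that
$$
(n+\kappa j)G_j^\circ+\sum_{i<j}G_i^\circ\ge n\qquad(0\le j\le\bar L). \tag{8}
$$
Indeed, equality holds for $j\le m$, and the left side increases for $m\le j<\bar L$. The case $j=\bar L$ follows from $(\bar L-m)G^\circ_m\ge U_m$.

Fix $W$, choose the track lengths so that $G_j=\lceil WG_j^\circ\rceil/W$, and take $p=nc$. As $c\to0$ with $n$, $W$ and $j$ fixed, we have $\gamma_j\to1$, $W\varepsilon=o(c)$ and $x_j/c\to n+\kappa j$. By (8),
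$$
C_j/c\to(n+\kappa j)G_j+\sum_{i<j}G_i\ge n.
$$
Choosing $K$ large enough for each $c$, Lemma 3(b) gives $J^{\rm agg}\ge(n-o(1))c$. Since $\lambda n\le m$, Lemma 3(a) gives
$$
J_\lambda^*\le(1+o(1))\,c\sum_{i<m}G_i\le(1+o(1))\,c\,(n-U_m+m/W).
$$
Letting $W\to\infty$ shows that $\liminf\Pi_\lambda^{\rm agg}\ge1/(1-U_m/n)$. Finally, as $n\to\infty$,
$$
\frac{U_m}n\to\exp\Big(-\int_0^\lambda\frac{du}{1+\kappa u}\Big)=1-\frac1{R_\lambda(\kappa)}.
$$

*Thresholding.* Take $W=\lceil b^{-1/2}\rceil$ and $p=cW$. Let one track be infinite and let the others have length one. Then $p=O(\sqrt b)$, and both $W\varepsilon$ and $\rho x_0$ are $o(b)$. Lemma 3(a) with $m=1$ gives
$$
J^*\le\gamma_1^{-1}(c+p/W+3W\varepsilon)=(2+o(1))c.
$$
Also $\sum_i\gamma_i=\gamma_0/(1-(1-b)(1-\varepsilon)^W)\sim1/b$. Both terms in Lemma 3(c) are therefore asymptotic to $c/\sqrt b$. For sufficiently large $K$ we obtain $J^{\rm thr}\ge(1-o(1))c/\sqrt b$, and hence $\Pi^{\rm thr}\ge(1-o(1))/(2\sqrt b)$. ∎

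*Remark 3.* When $\kappa=0$, a track model is a hidden Markov model with a permanent change at a geometric time. By Theorem 3, for each $C<e/(e-1)$ there is such a model in which every aggregated rule costs more than $CJ^*$. Shiryaev's rule is aggregated, so its exact optimality, stated in [7, Thm. 1], cannot hold for all hidden Markov models. The two-state optimality theorem of [1] is unaffected.

## VI. Conclusion

We have separated two losses that arise when a detector for a two-state intermittent signal is applied to a signal with many hidden states. At high frame rates, keeping only the aggregated posterior costs exactly the factor $1/(1-(1+\kappa)^{-1/\kappa})$ in the worst case. Comparing that posterior with a fixed threshold raises the worst-case factor to half the square root of the mean length of an appearance. The compounded odds rule removes this additional loss with one scalar update per frame. These are worst-case results, and the size of the gain on flight data remains to be measured.

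## Appendix

### Proof of Lemma 2

We use a window-limited likelihood ratio and a change of measure, in the spirit of [12]. Let $n=\lfloor\alpha/(4b)\rfloor$, so that $n\ge1$ and $\alpha/(8b)\le n\le\alpha/(4b)$.

For $1\le s\le k$, let $g_{s,k}$ be the joint density of the event $\{X_s=\dots=X_k=1\}$ and the measurements $y_s,\dots,y_k$, given $Z_{s-1}=0$. The corresponding density for $\{X_s=\dots=X_k=0\}$ is $g^0_{s,k}=\prod_{j=s}^k(1-\rho)f^0(y_j)$. Define
$$
S_k\triangleq\sum_{s=\max(1,k-n+1)}^k\frac{g_{s,k}}{g^0_{s,k}},
$$
where a term with zero denominator is $+\infty$.

*Step 1: if $S_k\ge2/\alpha$, then $\eta_\alpha\le k$.* Let $u_k$ and $v_k$ be the joint densities of $y_1,\dots,y_k$ with $\{X_k=0\}$ and with $\{X_k=1\}$, respectively. Then $r_k=v_k/u_k$.

On $\{\eta_\alpha>k\}$ we have $u_j>0$ and $r_j<1/\alpha$ for all $j\le k$, and
$$
u_j=u_{j-1}(1-\rho)f^0(y_j)\Big(1+\frac{br_{j-1}}{1-\rho}\Big).
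$$
The last factor is at most $1+2b/\alpha$, and $(1+2b/\alpha)^n\le e^{1/2}<2$. Hence $0<u_k\le2u_{s-1}g^0_{s,k}$ whenever $k-s<n$. Decomposing by the start of the current appearance,
$$
v_k=\sum_{s=1}^ku_{s-1}g_{s,k}\ge u_kS_k/2.
$$
Thus $S_k\le2r_k<2/\alpha$ on $\{\eta_\alpha>k\}$.

*Step 2: $S_k$ usually becomes large early in the first appearance.* Let $\nu$ be the start of the first appearance. Let $\Gamma\in\mathcal F_{\nu+n-1}$ be the event that this appearance lasts at least $n$ frames and that $S_k\ge2/\alpha$ for some $k<\nu+n$. If $\Gamma$ fails, one of the following occurs.

1. The appearance lasts fewer than $n$ frames. This has probability at most $nb\le\alpha/4$.
2. We have $\sigma<\nu$. This has probability at most $\mathrm{PFA}(\sigma)$.
3. The appearance lasts at least $n$ frames and $\sigma\ge\nu+n$. This has probability at most $D(\sigma)/n\le8\kappa J(\sigma)/\alpha$.
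4. We have $\nu\le\sigma<\nu+n$, $X_\nu=\dots=X_\sigma=1$ and $S_\sigma<2/\alpha$.

Summing over the values of $\sigma$ and $\nu$, and integrating over the measurements, the fourth event has probability
$$
\sum_k\int\mathbb 1\{\sigma=k,\,S_k<2/\alpha\}\sum_{s=\max(1,k-n+1)}^kg^0_{1,s-1}\,g_{s,k}
=\sum_k\int\mathbb 1\{\sigma=k,\,S_k<2/\alpha\}\,S_k\,g^0_{1,k}.
$$
This is at most $(2/\alpha)\mathbb P(\sigma<\nu)\le2\,\mathrm{PFA}(\sigma)/\alpha$. Adding the four bounds gives $\mathbb P(\Gamma^c)\le\psi$.

*Step 3: regeneration.* Let $t_0$ be the first time at or after $t$ at which $Z_k=0$. Given $\mathcal F_t$, the mean of $t_0-t$ is at most $1/b$. For $j\ge1$, let $t_j$ be the time of return to state $0$ after the $j$th appearance following $t_0$. The states and measurements on the cycles $(t_{j-1},t_j]$ are independent copies of the first cycle of the original model, and they are independent of $\mathcal F_{t_0}$.

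Let $\Gamma_j$ be the copy of $\Gamma$ in cycle $j$, and let $\ell_j$ be the length of that cycle's appearance. The statistic computed from the cycle alone consists of some of the terms of $S_k$. So by Step 1, on $\Gamma_j$ the rule $\eta_\alpha$ has stopped by the $n$th frame of that appearance. The delay accrued in cycle $j$ is therefore at most
$$
\mathbb 1_{\Gamma_1^c\cap\dots\cap\Gamma_{j-1}^c}\,\big(n+\mathbb 1_{\Gamma_j^c}(\ell_j-n)^+\big).
$$
The event $\Gamma_j$ is decided $n-1$ frames after the appearance starts, and every anomalous state has exit probability $b$. Hence $\mathbb E[\mathbb 1_{\Gamma_j^c}(\ell_j-n)^+]\le\psi/b$. Summing over the cycles bounds the required conditional expectation by
$$
\frac1b+\frac{n+\psi/b}{1-\psi}=\frac{1+nb}{b(1-\psi)}\le\bar D_\alpha.\qquad∎
$$

### Proof of Lemma 3

Let $\theta$ be the first time that an entry pixel is lit. Then $X_k=\zeta_k=0$ for $k<\theta$. Let $A_i^w$ be the event that track $w$ has the only lit entry pixel at time $\theta$, and that no entry pixel is lit at times $\theta+1,\dots,\theta+i$. By symmetry, $\mathbb P(A_0^w)\le1/W$.

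From state $0$, some entry pixel is lit in the next frame with probability between $\rho$ and $\rho+(1-\rho)W\varepsilon=\rho/(1-p)$. The aircraft enters track $w$ with no other entry pixel lit with probability $(\rho/W)(1-\varepsilon)^{W-1}$. It follows that
$$
\mathbb P(A_i^w,\ X_\theta=\dots=X_{\theta+i}=1)\ge\gamma_i/W. \tag{9}
$$

Next we compute the filter on $A_i^w$ for $i<L_w$. A lit pixel has likelihood ratio $1/\varepsilon$, and an unlit pixel has likelihood ratio $0$. At time $\theta+j$, with $j\le i$, the posterior is thus supported on state $0$ and the stage of track $w$ reached $j$ frames after entry. Therefore
$$
r_\theta=\frac{\rho/W}{(1-\rho)\varepsilon}=\frac{1-p}p,\qquad
r_{\theta+j}=\frac{(1-b)\,r_{\theta+j-1}}{1-\rho+b\,r_{\theta+j-1}}\cdot\frac{B_j}{K\varepsilon}\quad(1\le j\le i), \tag{10}
$$
where $B_j$ is the number of lit pixels in that block at time $\theta+j$. Given the states and the entry pixel measurements, these counts are independent. Each is $\mathrm{Bin}(K,\varepsilon)$ if the aircraft is absent and $1+\mathrm{Bin}(K-1,\varepsilon)$ if it is present. We draw two conclusions.

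- **(F1)** The law of $(\theta,\zeta_0,\dots,\zeta_{\theta+i})$ restricted to $A_i^w$ is the same for all $w$ with $L_w>i$. This is because the restricted law of $(\theta,X_\theta,\dots,X_{\theta+i},B_1,\dots,B_i)$ is the same for these $w$, and (10) does not involve $w$.
- **(F2)** As $K\to\infty$, $\mathbb E[\,|\zeta_{\theta+i}-z_i|\,;A_i^w]\to0$. This is because $B_j/(K\varepsilon)\to1$ in probability, and with these factors replaced by $1$, (10) gives $1/r_{\theta+j}=x_j$.

*Part (a).* The rule makes repeated attempts. In each attempt it waits for a lit entry pixel. It stops at once if several are lit, or if the indicated track $w$ has $L_w>m$. Otherwise it waits $L_w$ frames, and stops if an entry pixel is lit in any of them. At the end of this wait it also stops if the final pixel of track $w$ is lit. If it has not stopped, the state is certainly $0$, and an independent attempt begins.

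By (9), an attempt ends in a stop with probability at least $\gamma_m$. The mean number of attempts is thus at most $1/\gamma_m$. The mean delay in one attempt is at most
$$
\frac1W\sum_{w:L_w\le m}L_w=\sum_{i<m}(G_i-G_m).
$$
An attempt can produce a false alarm in three ways.

1. A single lit entry pixel on a track with $L_w>m$ is clutter. This has probability at most $pG_m$.
2. Several entry pixels are lit at $\theta$, all by clutter. This has probability at most $(W\varepsilon)^2/\rho\le W\varepsilon$.
3. Clutter lights a monitored pixel during the wait. This has probability at most $m(W+1)\varepsilon\le2mW\varepsilon$.

Summing over the attempts proves (a).

*Part (b).* Let $\tau$ be an aggregated rule. For $i<\bar L$ and any $w$ with $L_w>i$, put
$$
s_i=W\,\mathbb P(A_i^w,\ \tau=\theta+i),\qquad d_i=W\,\mathbb P(A_i^w,\ \tau>\theta+i).
$$
By (F1) these numbers do not depend on $w$. Also put $s_{\bar L}=d_{\bar L-1}$.

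Keeping only the costs incurred on these events or before $\theta$, and using (F2), we obtain
$$
J(\tau)\ge\mathbb P(\tau<\theta)+\sum_{i<\bar L}G_i\big[(1-z_i)s_i+cz_id_i\big]-o(1)
$$
as $K\to\infty$, uniformly in $\tau$.

Now let $w$ be a longest track. The events $A_i^w$ decrease with $i$, so $d_i\ge\sum_{j>i}s_j$. Since $G_{\bar L}=0$, this gives
$$
J(\tau)\ge\mathbb P(\tau<\theta)+\sum_{j=0}^{\bar L}s_jC_j-o(1).
$$
By (F1) with $i=0$, we have $W\,\mathbb P(A_0^w,\tau<\theta)\le\mathbb P(\tau<\theta)$. Together with (9), this yields
$$
\mathbb P(\tau<\theta)+\sum_{j=0}^{\bar L}s_j\ge W\,\mathbb P(A^w_{\bar L-1})\ge\gamma_{\bar L}.
$$
Part (b) follows because $\min_jC_j\le C_0=p<1$.

*Part (c).* If $\alpha\ge p$, then on each $A_0^w$ the rule $\eta_\alpha$ stops by time $\theta$ with $1-\zeta_{\eta_\alpha}\ge p$. Hence $J(\eta_\alpha)\ge p\gamma_0$ by (9).

For $\alpha<p$, let $w$ be an infinite track. The assumption $\rho x_0<b$ gives $x_1>x_0$. Since the recursion for $x_j$ is increasing, $1-z_j>p$ for every $j\ge1$.

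Fix $i$. By (F2), on $A_i^w$ we have $1-\zeta_k\ge p$ for all $k\le\theta+i$, except on an event whose probability vanishes as $K\to\infty$. Outside this exceptional event, $\eta_\alpha>\theta+i$ on $A_i^w$ for every $\alpha<p$ simultaneously. By (9), for every integer $i_0$,
$$
\liminf_{K\to\infty}\ \inf_{\alpha<p}D(\eta_\alpha)\ge\frac1W\sum_{i\le i_0}\gamma_i.
$$
Letting $i_0\to\infty$ proves (c). ∎
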